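\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf The perturbative bound on relative entropy variance\\ from a single square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy with which many copies of two quantum states can be told apart is governed by the relative entropy and its variance. De Boer, Godet, Kastikainen and Keski-Vakkuri compared these quantities for two nearby states of a finite dimensional system. When the relative entropy is finite and the first order perturbation is non-zero, the variance is at least twice the relative entropy at leading order. Equality holds exactly when that perturbation commutes with the reference state.

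In this note we give a simpler proof under the same assumptions, starting from the definitions. Expanding one Hilbert--Schmidt square and integrating it gives an exact formula for the gap, from which both the bound and its equality case can be read off. The argument needs no matrix elements, no inequality between means and no convexity. The same method compares the perturbative relative entropy with the quantum Fisher information.
\end{abstract}

\section{Introduction}

This note has three aims: i) to recall a lower bound that arises in perturbative quantum hypothesis testing, ii) to prove it, with its equality case, by expanding a single square, and iii) to apply the same method to parameter estimation.

\medskip

The motivation is the task of distinguishing a state $\sigma$ from a nearby state $\rho=\sigma+\lambda\rho^{(1)}+\cdots$. The optimal error depends on the relative entropy $S$ and the relative entropy variance $V$, which both start at order $\lambda^2$. Theorem 1 of \cite{BGKK} concerns their leading coefficients $S^{(2)}$ and $V^{(2)}$. In finite dimensions, and whenever the ratio is defined, it states that $V^{(2)}/S^{(2)}\geq2$, with equality if and only if $[\sigma,\rho^{(1)}]=0$. The proof in \cite{BGKK} writes the derivative of the matrix logarithm in an eigenbasis of $\sigma$, splits and regroups a double sum, and concludes from the inequality $\frac{x+1}{x-1}\log x>2$ for $x>1$.

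Shorter routes are available in statistical mechanics. After the perturbative expansion, the bound becomes the classical statement that the Bogoliubov--Duhamel product of an observable with itself is at most its thermal second moment \cite{Harris,DLS}. The usual proofs use either a spectral sum together with $x\coth x\geq1$, as in section 2.1 of \cite{BT}, or the convexity of the imaginary time correlator, an argument we recall from \cite{DLS}. The gap is the quantum variance of Fr\'erot and Roscilde \cite{FR}. They write it as an integrated Wigner--Yanase--Dyson skew information, and also as a mean square fluctuation inside a path integral. The earlier result closest to the theorem is in work on slowly driven systems \cite{MSAP,SMAP}. Section III of \cite{SMAP} expands $S$ and $V$ for neighboring Gibbs states and obtains the bound and its equality case from the known positivity properties of the skew information.

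\medskip

Our contribution is the identity \eqref{gap} and the proof built on it. The identity writes $V^{(2)}-2S^{(2)}$ as the integral of a squared norm, so no separate inequality remains to be proved. Section \ref{sec:review} fixes the definitions. Section \ref{sec:bound} contains the whole proof, including the expansions of $S$ and $V$, and relies on no result of the works above. Section \ref{sec:fisher} treats the quantum Fisher information. We end by comparing the proof with the earlier ones.

\section{Review of asymmetric testing}\label{sec:review}

We work throughout in a finite dimensional Hilbert space. The relative entropy of two density matrices $\rho$ and $\sigma$ is finite if and only if the support of $\rho$ lies in that of $\sigma$. In that case we restrict all operators to the support of $\sigma$, so that \emph{$\sigma$ is invertible}. The relative entropy and its variance are
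\begin{equation}\label{defs}
S(\rho\Vert\sigma)=\Tr\rho\,\Delta~,\qquad
V(\rho\Vert\sigma)=\Tr\rho\,\Delta^2-S(\rho\Vert\sigma)^2~,\qquad
\Delta\equiv\log\rho-\log\sigma~.
\end{equation}
Their operational meaning, which the proof does not use, is the following. With $n$ copies and type I error at most $\varepsilon\in(0,1)$, the smallest type II error obeys \cite{TH,Li}
\begin{equation}
-\log\beta_n^*(\varepsilon)=nS(\rho\Vert\sigma)+\sqrt{nV(\rho\Vert\sigma)}\;\Phi^{-1}(\varepsilon)+\cO(\log n)~,
\end{equation}
where $\Phi$ is the standard normal distribution function.

We write $\Vert A\Vert^2=\Tr A^\dagger A$ for the squared Hilbert--Schmidt norm.

\section{Perturbative relative entropy and variance}

Consider a family of density matrices
\begin{equation}\label{family}
\rho=\sigma+\lambda\rho^{(1)}+\frac{\lambda^2}{2}\rho^{(2)}+\cO(\lambda^3)
\end{equation}
with $S(\rho\Vert\sigma)$ finite for small $\lambda$. On the support of $\sigma$, the state $\rho$ is then invertible for small $\lambda$. The logarithm is smooth on positive definite matrices, so
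\begin{equation}\label{defL}
\Delta=\lambda\cL+\cO(\lambda^2)
\end{equation}
for a Hermitian operator $\cL$, the logarithmic derivative. The coefficients of interest are defined by
\begin{equation}\label{coeffs}
S(\rho\Vert\sigma)=\frac{\lambda^2}{2}S^{(2)}+\cO(\lambda^3)~,\qquad
V(\rho\Vert\sigma)=\frac{\lambda^2}{2}V^{(2)}+\cO(\lambda^3)~.
\end{equation}
The existence of these expansions is established in the proof below.

\subsection{Lower bound for the ratio}\label{sec:bound}

\begin{theorem}\label{main}
Let \eqref{family} be a family of density matrices in finite dimensions, with $S(\rho\Vert\sigma)$ finite for small $\lambda$ and $\rho^{(1)}\neq0$. Then $S^{(2)}>0$ and
\begin{equation}
\frac{V^{(2)}}{S^{(2)}}\geq2~,
\end{equation}
with equality if and only if $[\sigma,\rho^{(1)}]=0$.
\end{theorem}

\noindent This is Theorem 1 of \cite{BGKK}. The two conditions we have spelled out are implicit there, since without them the ratio is undefined.

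The proof uses the operators and the correlator
\begin{equation}
A_s=\sigma^{s/2}\cL\,\sigma^{(1-s)/2}~,\qquad
G(s)=\Tr\bigl(\sigma^s\cL\,\sigma^{1-s}\cL\bigr)~,\qquad 0\leq s\leq1~.
\end{equation}
Cyclicity of the trace gives
\begin{equation}\label{cyc}
G(s)=G(1-s)~,\qquad \Tr A_s^\dagger A_t=G\Bigl(\frac{s+t}{2}\Bigr)~.
\end{equation}

\begin{proof}
\emph{The coefficients.} Let $Q(s)=\Tr\rho^s\sigma^{1-s}$, so that $Q(0)=Q(1)=1$. Its derivatives are $Q'(s)=\Tr(\rho^s\sigma^{1-s}\Delta)$ and $Q''(s)=\Tr(\rho^s\Delta\,\sigma^{1-s}\Delta)$. By \eqref{defL}, $Q''(s)=\lambda^2G(s)+\cO(\lambda^3)$ uniformly on $[0,1]$. Integrating by parts, we find
\begin{equation}
S(\rho\Vert\sigma)=Q'(1)=\int_0^1 s\,Q''(s)\,ds=\lambda^2\int_0^1 s\,G(s)\,ds+\cO(\lambda^3)~.
\end{equation}
Then \eqref{defs} gives $V(\rho\Vert\sigma)=\lambda^2G(0)+\cO(\lambda^3)$. Since $G$ is symmetric about $s=\frac12$,
\begin{equation}\label{SV}
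V^{(2)}=2G(0)~,\qquad S^{(2)}=\int_0^1G(s)\,ds=\int_0^1G(s/2)\,ds~.
\end{equation}
We have $\cL\neq0$, as otherwise $\rho=e^{\log\sigma+\Delta}=\sigma+\cO(\lambda^2)$. Hence $G(s)=\Vert A_s\Vert^2>0$ and $S^{(2)}>0$.

\smallskip
\emph{The square.} By \eqref{cyc}, $\Vert A_s-A_0\Vert^2=G(s)-2G(s/2)+G(0)$. Integrating this with \eqref{SV} gives
\begin{equation}\label{gap}
\boxed{\;\int_0^1\Vert A_s-A_0\Vert^2\,ds=S^{(2)}-2S^{(2)}+\tfrac12V^{(2)}=\tfrac12V^{(2)}-S^{(2)}\;}
\end{equation}
and the bound follows.

\smallskip
\emph{Equality.} The integrand is continuous, and $A_s-A_0=[\sigma^{s/2},\cL]\,\sigma^{(1-s)/2}$. So the integral vanishes if and only if $[\sigma,\cL]=0$. The first order term of $[\rho,\log\rho]=0$ reads
\begin{equation}\label{comm}
[\sigma,\cL]=[\log\sigma,\rho^{(1)}]~,
\end{equation}
and the right side vanishes if and only if $[\sigma,\rho^{(1)}]=0$.
\end{proof}

\noindent Geometrically, \eqref{gap} is Pythagoras' theorem in the space of square integrable matrix valued functions on $[0,1]$. The constant function $A_0$ has squared length $V^{(2)}/2$. By \eqref{SV}, its orthogonal projection onto the line through the function $s\mapsto A_s$ is that function itself, which has squared length $S^{(2)}$.

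\subsubsection{Single qubit}

Take $\rho\propto\exp(xZ+\lambda X)$, where $X,Z$ are Pauli matrices and $x$ is real. The normalization is even in $\lambda$, so $\cL=X$ and
\begin{equation}
G(s)=\frac{\cosh[(2s-1)x]}{\cosh x}~,\qquad \frac{V^{(2)}}{S^{(2)}}=2x\coth x~.
\end{equation}
The ratio equals $2$ only at $x=0$, where $\sigma$ is maximally mixed. Thus the inequality $x\coth x\geq1$, which the spectral proofs take as an input, is here a consequence of \eqref{gap}.

\subsection{Relation to parameter estimation}\label{sec:fisher}

The symmetric logarithmic derivative $L$ is the unique solution of $\rho^{(1)}=\frac12(\sigma L+L\sigma)$ on the support of $\sigma$. It is Hermitian, and the quantum Fisher information is $F=\Tr\sigma L^2=\Tr\rho^{(1)}L$. The inequality $F\leq S^{(2)}$ is well known \cite{Petz} and appears as Theorem 2 of \cite{BGKK}, with a second spectral proof. We can obtain it by changing the constant in \eqref{gap}.

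\begin{theorem}
Under the assumptions of Theorem \ref{main},
\begin{equation}\label{gapF}
S^{(2)}-F=\int_0^1\bigl\Vert A_s-L\sigma^{1/2}\bigr\Vert^2\,ds~.
\end{equation}
In particular $F\leq S^{(2)}$, with equality if and only if $[\sigma,\rho^{(1)}]=0$.
\end{theorem}

\begin{proof}
Integrating $\partial_s(\rho^s\sigma^{1-s})=\rho^s\Delta\,\sigma^{1-s}$ over $[0,1]$ and keeping the first order in $\lambda$ gives Duhamel's formula
\begin{equation}\label{duhamel}
\rho^{(1)}=\int_0^1\sigma^s\cL\,\sigma^{1-s}\,ds~.
\end{equation}
Hence $g(s)=\Tr(L\sigma^s\cL\,\sigma^{1-s})$ satisfies $\int_0^1g(s)\,ds=F$. The integrand of \eqref{gapF} expands to $G(s)-g(s/2)-g(1-s/2)+F$, whose integral is $S^{(2)}-2F+F$.

If the integral vanishes, then $A_1=A_0$ and so $[\sigma,\cL]=0$. Conversely, if $[\sigma,\cL]=0$, then \eqref{duhamel} gives $L=\cL$ and the integrand is zero. Equation \eqref{comm} completes the proof.
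\end{proof}

\section{Discussion}

We have derived the perturbative bound of \cite{BGKK} from one integration by parts and one square. The integration by parts is standard, and is a form of the expansion of R\'enyi divergences used in \cite{SMAP}. It gives $S^{(2)}$ and $V^{(2)}$ in terms of the same function $G$, so an explicit formula for $\cL$ is never required.

The simplification relative to the statistical mechanics proofs lies in the second step. The spectral proof diagonalizes $\sigma$, evaluates both coefficients as double sums, and then needs a scalar inequality with its equality case. The skew information formula leaves the positivity of $-\Tr\bigl([\sigma^s,\cL][\sigma^{1-s},\cL]\bigr)$ to be shown, and this is not manifest for $s\neq\frac12$. The convexity proof is the nearest to ours. It computes $G''$, shows it to be non-negative, deduces $G(s)\leq G(0)$ from convexity and symmetry, and then integrates. Our integrand is a second difference of $G$, so its sign is an instance of that convexity. What shortens the argument is that $G(s)$ and $G(s/2)$ have the same integral. The integrated second difference is therefore the gap itself, and neither derivatives of $G$ nor a pointwise bound on it are needed. We have not found \eqref{gap} in the literature, although an identity this elementary may have been noticed before.

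We have proved the theorem in finite dimensions, as it is stated in \cite{BGKK}. An application to field theory would also require control of the remainders in \eqref{defL} and \eqref{coeffs}, which we have not attempted.

\begin{thebibliography}{99}

\bibitem{BGKK} J.~de Boer, V.~Godet, J.~Kastikainen and E.~Keski-Vakkuri, \emph{Quantum hypothesis testing in many-body systems}, arXiv:2007.11711.

\bibitem{Harris} A.~B.~Harris, \emph{Bounds for certain thermodynamic averages}, J. Math. Phys. \textbf{8} (1967) 1044.

\bibitem{DLS} F.~J.~Dyson, E.~H.~Lieb and B.~Simon, \emph{Phase transitions in quantum spin systems with isotropic and nonisotropic interactions}, J. Stat. Phys. \textbf{18} (1978) 335.

\bibitem{BT} J.~G.~Brankov and N.~S.~Tonchev, \emph{Generalized inequalities for the Bogoliubov--Duhamel inner product with applications in the Approximating Hamiltonian Method}, arXiv:1101.2882.

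\bibitem{FR} I.~Fr\'erot and T.~Roscilde, \emph{Quantum variance: a measure of quantum coherence and quantum correlations for many-body systems}, Phys. Rev. B \textbf{94} (2016) 075121, arXiv:1509.06741.

\bibitem{MSAP} H.~J.~D.~Miller, M.~Scandi, J.~Anders and M.~Perarnau-Llobet, \emph{Work fluctuations in slow processes: quantum signatures and optimal control}, arXiv:1905.07328.

\bibitem{SMAP} M.~Scandi, H.~J.~D.~Miller, J.~Anders and M.~Perarnau-Llobet, \emph{Quantum work statistics close to equilibrium}, arXiv:1911.04306.

\bibitem{TH} M.~Tomamichel and M.~Hayashi, \emph{A hierarchy of information quantities for finite block length analysis of quantum tasks}, IEEE Trans. Inf. Theory \textbf{59} (2013) 7693.

\bibitem{Li} K.~Li, \emph{Second-order asymptotics for quantum hypothesis testing}, Ann. Statist. \textbf{42} (2014) 171.

\bibitem{Petz} D.~Petz, \emph{Monotone metrics on matrix spaces}, Linear Algebra Appl. \textbf{244} (1996) 81.

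\end{thebibliography}

\end{document}
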